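\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\RP}{\mathbb{RP}^{d-1}}
\newcommand{\hX}{\widehat{\mathcal X}^{\,N}}
\newcommand{\Sym}{\mathfrak S_N}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

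\title{Cycle masses and the min-max levels\\ of the semi-discrete Wasserstein energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ be a probability measure on a convex body in $\R^d$, $d\ge2$, with a positive continuous density of class $W^{1,1}$. Given masses $p_1,\ldots,p_N$, the critical points of
\[
 E(X)=\frac12W_2^2\Bigl(\nu,\sum_{i=1}^Np_i\delta_{x_i}\Bigr)
\]
among configurations of distinct sites are the fixed points of the fixed-mass Lloyd iteration. Gu, Guo, and Zhang found one such point for each ordering of the sites on the line, and non-minimizing ones for two sites in a square. We associate with each permutation $\sigma$ of the labels a min-max level $E_\sigma$, which is the energy of a Lloyd fixed point. If the cycles of $\sigma$ carry the masses $M_1\ge\cdots\ge M_m$, we prove that
\[
 E_\sigma\ge c\,\Bigl(\sum_{i=1}^Np_i^{1+\frac2d}
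 +\sum_{j=1}^m j^{\frac2{d(d-1)}}M_j^{\frac{d+1}{d-1}}\Bigr).
\]
For H\"older densities we also prove the reverse inequality. The constants depend only on $\nu$, so this determines the order of all $N!$ levels, uniformly in $N$ and in the masses.

For equal masses and a H\"older density, we obtain fixed points throughout an explicit two-parameter range of energies and Morse indices, the index being determined up to the nullity. In the plane, for each $k<N$, one of them has at most $k$ unstable directions and energy at least $ck^3/N^2$ times the minimum. For arbitrary masses, if all fixed points are nondegenerate, the $N!$ lower bounds are satisfied by $N!$ distinct fixed points.

\medskip
\noindent\textbf{Keywords.}
Semi-discrete optimal transport; Lloyd algorithm; prescribed masses; configuration spaces; min-max; Morse index.
\end{abstract}

\section{Introduction}\label{sec:intro}

The fixed-mass Lloyd iteration places $N$ sites with given capacities so as to approximate a target measure in quadratic Wasserstein distance. Its convergence theory leads to critical points of the transport energy \cite{MSS,PCP}. The value of such a conclusion depends on how many critical points there are and how large their energies can be. Gu, Guo, and Zhang \cite{GGZ} answer both questions in two cases. On the line there are $N!$ critical points, one for each ordering of the sites. For two equal masses and the uniform measure on a square, the critical values are $5/96$ and $1/18$. The second value belongs to saddle points, and it motivates their Langevin exploration scheme.

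This paper asks what these two computations become for a general target, any number of sites, and arbitrary masses. When $d\ge2$ the space of collision-free configurations is connected, so there are no ordering chambers. Its cohomology still has a basis indexed by permutations, and each element of the basis produces a critical value. We bound all these values from below and show, for H\"older densities, that the bound can be improved only by a constant factor.

The answer depends on how the mass is distributed among the cycles of the permutation. The topology forces the sites of each cycle onto a curve, and the capacity constraints force them to collect their mass from a tube around it. The $j$th heaviest cycle behaves like a curve of length $j^{-1/d}$. The lower bound says that longer curves cannot be maintained. The upper bound, which is the harder part, moves curves of all these lengths at once, while the other sites fill the remaining space without collisions.

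\subsection{Problem formulation}

The hypotheses are those of \cite{GGZ}, restricted to $d\ge2$.

\begin{assumption}[Target and masses]\label{ass}
Let $d\ge2$ and let $\Omega\subset\R^d$ be a compact convex set with nonempty interior. The probability measure $\nu$ on $\Omega$ has a density $\rho\in C(\Omega)\cap W^{1,1}(\Omega^\circ)$ with $0<\rho\le\overline\rho$ on $\Omega$. The masses $p_1,\ldots,p_N$ are positive and add up to one, and $N\ge2$.
\end{assumption}

Let $\hX$ be the set of $X=(x_1,\ldots,x_N)\in(\R^d)^N$ with pairwise distinct sites, and put
\[
 E(X):=\frac12W_2^2\Bigl(\nu,\sum_{i=1}^Np_i\delta_{x_i}\Bigr),
 \qquad E_*:=\inf E .
\]
For $X\in\hX$, the optimal plan sends to $x_i$ a convex Laguerre cell $V_i(X)$ of mass $p_i$. Write $c_i(X)$ for its barycenter and $T(X):=(c_1(X),\ldots,c_N(X))$ for the Lloyd map. By \cite[Theorem~1.1, Propositions~2.1 and~2.3]{GGZ}, $E$ is continuous and coercive on $(\R^d)^N$, and
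\begin{equation}\label{eq:gradient}
 E\in C^2(\hX),\qquad \nabla_{x_i}E(X)=p_i\bigl(x_i-c_i(X)\bigr).
\end{equation}
Thus the critical points in $\hX$ are the fixed points of $T$. We say that a fixed point has \emph{weak index} $k$ if $D^2E$ has at most $k$ negative eigenvalues and at least $k$ nonpositive eigenvalues there. At a nondegenerate fixed point this is the Morse index.

Cohomology is singular, with coefficients in $\mathbb Z/2$. For $i\ne l$, let $\alpha_{il}\in H^{d-1}(\hX)$ be the pullback of the generator of $H^{d-1}(\Sph)$ by the direction map
\[
 g_{il}(X):=\frac{x_l-x_i}{|x_l-x_i|}.
\]
Let $\sigma\in\Sym$ have $m$ cycles, including those of length one. Write each cycle as $(i_1\,i_2\cdots i_n)$ with its least label first, and call $(i_1,i_2),\ldots,(i_{n-1},i_n)$ its \emph{links}. Define
\[
 \alpha_\sigma:=\prod_{\text{links }(i,l)}\alpha_{il}\ \in H^{k(\sigma)}(\hX),
 \qquad k(\sigma):=(d-1)(N-m).
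\]
These $N!$ classes form a basis of $H^*(\hX)$. The ring was computed in \cite{Arnold,Cohen}, and this is the basis of long graphs in \cite{Sinha}. A compact set $A\subset\hX$ \emph{detects} $\sigma$ if $\alpha_\sigma|_A\ne0$. The min-max level of $\sigma$ is
\begin{equation}\label{eq:level}
 E_\sigma:=\inf\Bigl\{\max_AE:\ A\text{ detects }\sigma\Bigr\}.
\end{equation}
For the identity, $\alpha_\sigma=1$ and $E_\sigma=E_*$.

The mass of a cycle is the sum of the $p_i$ over its labels. Number the cycles so that their masses satisfy $M_1\ge\cdots\ge M_m$, and set
\begin{equation}\label{eq:Lambda}
 \Lambda(\sigma):=\sum_{i=1}^Np_i^{1+2/d}+\sum_{j=1}^mj^aM_j^q,
 \qquad a:=\frac2{d(d-1)},\quad q:=\frac{d+1}{d-1}.
\end{equation}
We will often use the identity $q-a=1+2/d$.

\subsection{Relation to previous work and contributions}

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.8em]
\item \emph{Non-minimizing fixed points.}
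The closest results are the two computations in \cite[Theorem~2.11 and Proposition~2.13]{GGZ}, and the examples of M\'erigot, Santambrogio, and Sarrazin \cite[Remark~2]{MSS}. The latter place $N$ equal masses on a symmetry axis of the square and obtain critical points whose energy does not tend to zero. All these examples use one-dimensional or symmetric targets. The one-dimensional problem is also treated in \cite{Xu}, and the asymptotics of $E_*$ for equal masses in \cite{Quattrocchi}. The results below need no symmetry and allow arbitrary masses.

\item \emph{Topology of configuration spaces.}
Critical points have been counted by Morse theory on configuration spaces in celestial mechanics \cite{Palmore}, and a Morse theory for hard spheres is developed in \cite{BBK}. The same topology is combined with Laguerre partitions in \cite{KHA}. Alpert \cite{Alpert} asks at which radius a given class vanishes on a space of hard disks. Aligned configurations and nested spinning disks are familiar devices in that setting, and we use versions of both. The index estimate at a min-max level is of the type proved in \cite{LS}. Theorem~\ref{thm:attained} is an application of these standard methods.

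\item \emph{Size of min-max levels.}
For families of geometric cycles, Gromov \cite{Gromov} estimated the min-max volumes of cup powers, and Guth \cite{Guth} showed that classes of the same degree can have very different min-max volumes. Our main result, Theorem~\ref{thm:main}, answers a question of the latter kind for $E$. Its lower bound applies a coordinatewise form of Guth's bending construction, at a scale that depends on the cycle. Its upper bound uses hierarchical rounding of masses, in the spirit of \cite{Chevallier}, and the comparison of $W_2$ with a negative Sobolev norm \cite{Peyre}. To our knowledge, the formula \eqref{eq:Lambda} and the multiscale construction that attains it are new.
\end{enumerate}

\subsection{Main results}

\noindent\textbf{The levels are energies of Lloyd fixed points.}

\begin{theorem}\label{thm:attained}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
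\item For every $\sigma\in\Sym$ there is a Lloyd fixed point of energy $E_\sigma$ and weak index $k(\sigma)$.
\item If all Lloyd fixed points are nondegenerate, there are pairwise distinct fixed points $X_\sigma$, $\sigma\in\Sym$, such that $X_\sigma$ has Morse index $k(\sigma)$ and $E(X_\sigma)\ge E_\sigma$.
\end{enumerate}
\end{theorem}

For given masses, the hypothesis of (ii) holds after an arbitrarily small smooth perturbation of $\rho$; see Appendix~\ref{app:generic}.

\medskip
\noindent\textbf{The size of each level.}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there is $c>0$, depending only on $\nu$, such that
\begin{equation}\label{eq:lower}
 E_\sigma\ge c\,\Lambda(\sigma)
\end{equation}
for every $N$, all masses, and every $\sigma\in\Sym$. If $\rho$ is also H\"older continuous, there is $C<\infty$, depending only on $\nu$, such that in the same generality
\begin{equation}\label{eq:upper}
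 E_\sigma\le C\,\Lambda(\sigma).
\end{equation}
\end{theorem}

A tube of volume $M_j$ around a curve of length $j^{-1/d}$ has width of order $(M_jj^{1/d})^{1/(d-1)}$. The term $j^aM_j^q$ is the cost of moving this tube onto the curve. The simplest detecting sets shrink each cycle to a cluster, at a cost of order at least $\sum_jM_j^{1+2/d}$. The theorem shows that they can be far from optimal.

\medskip
\noindent\textbf{Energy and index for equal masses.}

\begin{corollary}\label{cor:equal}
Let Assumption~\ref{ass} hold with $\rho$ H\"older continuous and $p_i=1/N$. For $1\le m\le N$ put
\[
 t_-:=m^{-2/d},\qquad t_+:=m^{-2/d}+\Bigl(1-\frac mN\Bigr)^{\frac{d+1}{d-1}}.
\]
For every $t\in[t_-,t_+]$ there is a Lloyd fixed point $X$ of weak index $(d-1)(N-m)$ with $ct\le E(X)\le Ct$. Conversely, $ct_-\le E_\sigma\le Ct_+$ for every $\sigma$ with $m$ cycles. The constants depend only on $\nu$.
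\end{corollary}

Take $d=2$ and $m=N-k$. Since $E_*$ has order $1/N$, we get a fixed point with at most $k$ unstable directions and $E(X)/E_*\ge ck^3/N^2$. An index of order $o(N)$ therefore does not guarantee an energy within a constant factor of the minimum.

\paragraph{Comparison with the line, the square, and free masses.}
On the line, the cell of $x_i$ has length comparable to $p_i$, so all $N!$ fixed points have energy comparable to $\sum_ip_i^3$. The second sum in \eqref{eq:Lambda} has no counterpart there. In the two-site example of \cite{GGZ}, the two levels are exactly $5/96$ and $1/18$; see Example~\ref{ex:square}. Finally, suppose that $E$ is replaced in \eqref{eq:level} by the Voronoi energy, in which the masses are free. Clusters placed on a grid then give the bound $Cm^{-2/d}$ for every $\sigma$ with $m$ cycles. The range of levels in Corollary~\ref{cor:equal} is thus caused by the capacity constraints.

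\begin{remark}
We do not prove that different permutations give different fixed points in Theorem~\ref{thm:attained}(i). For the distinct points in (ii), only a lower bound on the energy is asserted. These are labeled configurations; they define distinct measures when the masses are pairwise distinct. We also do not know whether \eqref{eq:upper} holds without H\"older continuity.
\end{remark}

\subsection{Organization and notation}

Section~\ref{sec:minmax} proves Theorem~\ref{thm:attained}. The lower bound is proved in Section~\ref{sec:lower}, and the upper bound and Corollary~\ref{cor:equal} in Section~\ref{sec:upper}. Appendix~\ref{app:generic} treats nondegeneracy. The constants $c$ and $C$ may change from line to line, but never depend on $N$, the masses, or $\sigma$.
\begin{center}
\begin{tabular}{@{}ll@{}}
$m$, $M_j$ & number of cycles of $\sigma$ and their masses, in nonincreasing order;\\
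$E_\sigma$, $\Lambda(\sigma)$ & the level \eqref{eq:level} and the quantity \eqref{eq:Lambda};\\
$Q$, $e_1$ & the unit cube and the first coordinate vector;\\
$|D|$, $\kappa_d$ & Lebesgue measure of a set $D$ and of the unit ball.
\end{tabular}
\end{center}

\section{Min-max levels and Lloyd fixed points}\label{sec:minmax}

The sublevel sets of $E$ in $\hX$ need not be compact. We deal with this by using the fact that the Lloyd map pushes sites apart; compare \cite[Proposition~2]{MSS}.

\begin{lemma}\label{lem:Lloyd}
There is $\delta_0>0$, depending only on $\Omega$, $\overline\rho$, and $\min_ip_i$, such that
\begin{equation}\label{eq:separation}
 g_{il}(X)\cdot\bigl(c_l(X)-c_i(X)\bigr)\ge\delta_0,
 \qquad X\in\hX,\quad i\ne l.
\end{equation}
The map $T$ is homotopic to the identity of $\hX$, satisfies $E\circ T\le E$, and takes values in the compact set
\[
 K:=\{X\in\Omega^N:|x_i-x_l|\ge\delta_0\text{ for all }i\ne l\}.
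\]
Consequently, restriction from $H^*(\hX)$ to $H^*(K)$ is injective, and the infimum in \eqref{eq:level} may be taken over subsets of $K$.
\end{lemma}

\begin{proof}
Choose $\delta_0$ so that every slab of width $\delta_0$ has $\nu$-mass at most $\frac12\min_ip_i$. The cells $V_i$ and $V_l$ are separated by a hyperplane whose normal $g_{il}(X)$ points toward $V_l$. At least half the mass of each cell lies at distance at least $\delta_0$ from this hyperplane. This proves \eqref{eq:separation}, which also shows that the segment from $X$ to $T(X)$ stays in $\hX$. The map $T$ is continuous by \eqref{eq:gradient}. Sending each cell to its barycenter costs no more than sending it to its site, so $E\circ T\le E$. The last assertions follow because $T$ factors through $K$, and $T(A)$ detects $\sigma$ whenever $A$ does.
\end{proof}

We use the Morse inequalities in the following form \cite[Chapter~I]{Chang}. Let $f\in C^2(\hX)$ have compact sublevel sets and only nondegenerate critical points, and let $s<t$ be regular values. The number of critical points of index $k$ with value in $(s,t)$ is at least $\dim H^k(\{f\le t\},\{f\le s\})$. It is therefore at least
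\begin{equation}\label{eq:Morse}
 \dim\ker\bigl(H^k(\{f\le t\})\longrightarrow H^k(\{f\le s\})\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:attained}]
\textit{Step 1: a barrier that creates no critical points.}
Let $\beta$ be smooth and nonincreasing on $(0,\infty)$, equal to zero on $[\delta_0/2,\infty)$, and tending to infinity at $0$. Put
\[
 F(X):=E(X)+\sum_{i<l}\beta(|x_i-x_l|).
\]
Then $F\ge E$, $F=E$ near $K$, and $F$ has compact sublevel sets. By \eqref{eq:separation}, moving in the direction $T(X)-X$ increases every distance $|x_i-x_l|$ that is smaller than $\delta_0$. Together with \eqref{eq:gradient}, this gives
\[
 DF(X)[T(X)-X]\le-\sum_ip_i|x_i-c_i(X)|^2 .
\]
The critical points of $F$ are therefore exactly the Lloyd fixed points, and they lie in $K$. By Lemma~\ref{lem:Lloyd}, $\alpha_\sigma$ vanishes on $\{F\le t\}$ when $t<E_\sigma$, and does not vanish there when $t>E_\sigma$.

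\smallskip
\noindent\textit{Step 2: proof of \textup{(i)}.}
Take $\chi\in C_c^\infty(\hX)$ equal to one near $K$, and set $F_v(X):=F(X)-\chi(X)\,v\cdot X$. For small $v$, the critical points of $F_v$ lie in the interior of $\{\chi=1\}$ and solve $\nabla F=v$. By Sard's theorem they are nondegenerate for almost every such $v$.

Given $\varepsilon>0$, choose such a $v$ with $|v|<\varepsilon$ and $\sup|F_v-F|<\varepsilon$. Choose regular values $s\in(E_\sigma-3\varepsilon,E_\sigma-2\varepsilon)$ and $t\in(E_\sigma+2\varepsilon,E_\sigma+3\varepsilon)$ of $F_v$. The class $\alpha_\sigma$ gives a nonzero element of the kernel in \eqref{eq:Morse}. Hence $F_v$ has a critical point of index $k(\sigma)$ with value in $(s,t)$. As $\varepsilon\to0$, a subsequence of these points converges in the support of $\chi$ to a fixed point of energy $E_\sigma$. The Hessians converge as well, so the limit has weak index $k(\sigma)$.

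\smallskip
\noindent\textit{Step 3: proof of \textup{(ii)}.}
Now $F$ has finitely many critical points. Fix $k$, and list the permutations with $k(\sigma)=k$ so that $E_{\sigma_1}\ge E_{\sigma_2}\ge\cdots$. Given $n$, take $t>\max_KF$ and $s<E_{\sigma_n}$ such that $[s,E_{\sigma_n})$ contains no critical value. The classes $\alpha_{\sigma_1},\ldots,\alpha_{\sigma_n}$ are linearly independent on $\{F\le t\}\supset K$ and vanish on $\{F\le s\}$. By \eqref{eq:Morse}, at least $n$ fixed points have index $k$ and energy at least $E_{\sigma_n}$. We can thus choose distinct points $X_{\sigma_1},X_{\sigma_2},\ldots$ in turn.
\end{proof}

\section{The lower bound}\label{sec:lower}

We first show that a detecting set contains a configuration in which each cycle lies on a leaf of a foliation chosen in advance. We then choose foliations whose leaves are short outside a small neighborhood of a common grid.

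\subsection{Alignment and staircase foliations}

Call $G:\R^d\to\R^d$ \emph{increasing} if $G(y)=(G^1(y_1),\ldots,G^d(y_d))$, where each $G^k$ is an increasing homeomorphism of $\R$.

\begin{lemma}\label{lem:align}
Let $G_1,\ldots,G_m$ be increasing maps and let $e\in\R^d\setminus\{0\}$. Every set detecting $\sigma$ contains a configuration $X$ with the following property: for each $j$, the points $G_j(x_i)$, with $i$ in the $j$th cycle, lie on one line parallel to $e$.
\end{lemma}

\begin{proof}
For a link $(i,l)$ of the $j$th cycle, let $U_{il}\subset\hX$ be the open set where $G_j(x_l)-G_j(x_i)\notin\R e$. Since $(G_j(x_l)-G_j(x_i))\cdot(x_l-x_i)>0$, the map $g_{il}$ is homotopic to the direction of $G_j(x_l)-G_j(x_i)$. On $U_{il}$ the latter map omits a point of the sphere, so $\alpha_{il}|_{U_{il}}=0$. The relative cup product shows that $\alpha_\sigma$ vanishes on the union of the $U_{il}$. A detecting set must therefore contain a point outside this union.
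\end{proof}

For an integer $L\ge1$, let $Y_L$ be the union of the edges of the grid of mesh $1/L$ in $Q=[0,1]^d$.

\begin{lemma}\label{lem:staircase}
Let $0<r\le1/(4L)$. There is an increasing map $G$ such that, for every line $\ell$ parallel to $(1,\ldots,1)$, the set
\[
 \{y\in Q:G(y)\in\ell,\ \dist(y,Y_L)>r\}
\]
is covered by at most $\binom d2$ curves, each of length at most $2d/L$.
\end{lemma}

\begin{proof}
Put $\varepsilon:=r/\sqrt d$ and $I_n:=[n/L+\varepsilon,(n+1)/L-\varepsilon]$ for $0\le n<L$. Choose $G^k$ piecewise linear with
\[
 G^k(I_n)=\bigl[L^kn-\tfrac15,\,L^kn+\tfrac15\bigr].
\]
The set $G^{-1}(\ell)$ is a curve $\gamma$ with $G^k(\gamma_k(t))=t+b_k$ for some constants $b_k$. All its coordinates increase with $t$.

A point of $Q$ at distance greater than $r$ from $Y_L$ has at least two coordinates in $\bigcup_nI_n$. Fix $k<l$, and consider the times $t$ such that $\gamma(t)\in Q$, $\gamma_k(t)\in I_n$, and $\gamma_l(t)\in I_{n'}$ for some $n,n'$. At such a time,
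\[
 \bigl|b_k-b_l-(L^kn-L^ln')\bigr|\le\tfrac25 .
\]
This determines the integer $L^kn-L^ln'$, and hence $n$, because $0\le n<L$. The convex hull $J$ of these times therefore has length at most $2/5$. By monotonicity, $\gamma(J)\subset Q$.

For each coordinate, the images of different intervals $I_n$ are at least $3/5$ apart. During $J$, each coordinate of $\gamma$ thus meets at most one $I_n$, and so varies by at most $2/L$. Since the coordinates are monotone, $\gamma(J)$ has length at most $2d/L$.
\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of \eqref{eq:lower}]
After a translation and a dilation, we may assume that $\Omega\subset Q$.

\smallskip
\noindent\textit{Step 1: individual sites.}
A ball of radius $(p_i/(2\overline\rho\kappa_d))^{1/d}$ has mass at most $p_i/2$. At least half the mass sent to $x_i$ travels farther than this radius. Hence $E\ge c\sum_ip_i^{1+2/d}$ everywhere.

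\smallskip
\noindent\textit{Step 2: cycles of comparable rank.}
For $k\ge0$ define
\[
 J_k:=\{j\le m:2^{kd}\le j<2^{(k+1)d}\},\qquad
 \mu_k:=\sum_{j\in J_k}M_j,\qquad
 r_k:=\tau2^{-k}\mu_k^{1/(d-1)},
\]
where $\tau\le1/4$ will be fixed below. We consider only those $k$ for which $J_k$ is nonempty. For $j\in J_k$, let $G_j$ be the map of Lemma~\ref{lem:staircase} with $L=2^k$ and $r=r_k$. Let $A\subset K$ detect $\sigma$, and take $X\in A$ as in Lemma~\ref{lem:align}, with $e=(1,\ldots,1)$.

The sites of the cycles in $J_k$ lie within distance $r_k$ of a union of at most $C2^{kd}$ curves of length at most $2d\,2^{-k}$. These are the grid edges and at most $\binom d2$ further curves for each cycle. Since $r_k\le2^{-k}$, the $2r_k$-neighborhood of one such curve has volume at most $C2^{-k}r_k^{d-1}$. The set of points within distance $r_k$ of these sites therefore has $\nu$-mass at most
\[
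 C2^{k(d-1)}r_k^{d-1}=C\tau^{d-1}\mu_k .
\]
Fix $\tau$ so that this is at most $\mu_k/2$. These sites receive the total mass $\mu_k$, at least half of which must travel a distance $r_k$ or more. Different values of $k$ involve different sites, so
\begin{equation}\label{eq:dyadic-lower}
 E(X)\ge\frac14\sum_k\mu_kr_k^2=\frac{\tau^2}4\sum_k4^{-k}\mu_k^q .
\end{equation}

\smallskip
\noindent\textit{Step 3: summation.}
For $k\ge1$ and $j\in J_k$, the ordering of the masses gives $M_j\le\mu_{k-1}/\#J_{k-1}\le C2^{-kd}\mu_{k-1}$. Consequently,
\[
 \sum_{j\in J_k}j^aM_j^q\le C2^{kd(1+a-q)}\mu_{k-1}^q=C4^{-k}\mu_{k-1}^q .
\]
The sum over $J_0$ is at most $C\mu_0^q$. Combining these bounds with \eqref{eq:dyadic-lower} and Step~1 gives $\max_AE\ge c\Lambda(\sigma)$. Lemma~\ref{lem:Lloyd} completes the proof.
\end{proof}

\begin{example}\label{ex:square}
Let $\sigma$ have one cycle, let $\Sigma$ be the covariance matrix of $\nu$, and let $|e|=1$. Lemma~\ref{lem:align}, with $G_1$ the identity, puts all sites on a line parallel to $e$. Separating the transverse and longitudinal costs gives
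\[
 E_\sigma\ge\tfrac12(\tr\Sigma-e\cdot\Sigma e)+E_*^e,
\]
where $E_*^e$ is the minimal energy for the projection of $\nu$ on $\R e$, with the same masses. For two equal masses and the uniform measure on the unit square, a diagonal direction gives $1/24+1/72=1/18$. This is the largest critical value by \cite[Proposition~2.13]{GGZ}, so $E_\sigma=1/18$.
\end{example}

\section{The upper bound}\label{sec:upper}

We place the sites of each heavy cycle along a segment and move them by reflections of nested balls. The same reflections act on everything inside these balls. This preserves Lebesgue measure and rules out collisions. The difficulty is that balls of all scales must coexist, and that the reflections tear apart the mass assigned to the other sites.

\subsection{Reduction to the cube}

\begin{lemma}\label{lem:cube}
It suffices to prove \eqref{eq:upper} for Lebesgue measure on $Q$.
\end{lemma}

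\begin{proof}
Assume that $\overline B(0,r_0)\subset\Omega^\circ$, and let $r(\xi)$, $\xi\in\Sph$, be the radial function of $\Omega$. It is Lipschitz. Let $\chi$ be smooth and nondecreasing on $[0,1]$, zero near $0$, with $\chi(1)=1$. Put $f(t,\xi):=r_0t+(r(\xi)-r_0)\chi(t)$. The map $t\xi\mapsto f(t,\xi)\xi$ is bi-Lipschitz from the closed unit ball onto $\Omega$. Its Jacobian $(f/t)^{d-1}\partial_tf$ is positive and Lipschitz, so the pullback of $\nu$ has a positive H\"older density.

By Dacorogna and Moser \cite{DM}, every positive H\"older function of mean one on the closed ball is the Jacobian of a $C^1$ diffeomorphism of the closed ball. Thus $\nu$ is a bi-Lipschitz image of the uniform measure on the ball. The same is true of Lebesgue measure on $Q$. We obtain a bi-Lipschitz map $\Theta:Q\to\Omega$ sending Lebesgue measure to $\nu$.

Applying $\Theta$ to all sites multiplies the energy by at most $\operatorname{Lip}(\Theta)^2$. On the space of pairs of distinct points of a convex body, the direction map is a homotopy equivalence with $\Sph$. This space has only one nonzero class of degree $d-1$, so $\Theta$ preserves each $\alpha_{il}$. It therefore sends detecting subsets of $Q^N$ to detecting sets, and such subsets suffice by Lemma~\ref{lem:Lloyd}.
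\end{proof}

Until the end of the proof of \eqref{eq:upper}, $\nu$ is Lebesgue measure on $Q$, all constants depend only on $d$, and $\Lambda:=\Lambda(\sigma)$. We take $Q$ and its dyadic subcubes to be half-open. A \emph{dyadic number} is an integer power of two.

\subsection{Placement of the heavy cycles}

Two small constants $\varepsilon\le1/4$ and $\delta$ will be fixed in Lemma~\ref{lem:placement}. We require from the start that $4\delta\le\kappa_d(\varepsilon/2)^d$. Let $h$ be the least dyadic number with $h^2\ge2\delta^{-q}\Lambda$, replaced by $1$ if it exceeds $1$. In either case,
\begin{equation}\label{eq:h}
 h^2\le8\delta^{-q}\Lambda .
\end{equation}
The $j$th cycle is \emph{heavy} if $M_j>h^d$, and \emph{light} otherwise. If it is heavy, then $h<1$ and $j<h^{-d}$. Moreover,
\[
 \tfrac12\delta^qh^2\ge\Lambda\ge M_j^q\sum_{l\le j}l^a\ge\tfrac12(jM_j)^qj^{-2/d}.
\]
Thus $jM_j\le\delta(jh^d)^b$, where $b:=2/(dq)\in(0,1)$. It follows that
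\begin{equation}\label{eq:heavy}
 M_j\le\frac\delta j\quad\text{for heavy }j,
 \qquad\sum_{j\text{ heavy}}M_j\le\frac\delta b .
\end{equation}

\paragraph{Axes and sites.}
For a heavy cycle $j$, let $R_j$ be the largest dyadic number not exceeding $\varepsilon j^{-1/d}$. Then $4M_j\le\kappa_dR_j^d$. The \emph{axis} of the cycle is the segment $S_j:=[z_j-R_je_1,z_j+R_je_1]$, whose center will be chosen below. Its \emph{axial balls} are the open balls whose diameters are $S_j$ and the segments obtained from it by repeated bisection. Any two of them are disjoint or nested. For a dyadic number $r$, the total number $n(r)$ of axial balls of radius $r$, over all heavy cycles, satisfies
\begin{equation}\label{eq:count}
 n(r)=\sum_{j:R_j\ge r}\frac{R_j}r
 \le\frac\varepsilon r\sum_{j\le(\varepsilon/r)^d}j^{-1/d}
 \le2\Bigl(\frac\varepsilon r\Bigr)^d .
\end{equation}

Cut $S_j$ into consecutive segments of lengths $2R_jp_i/M_j$, following the order $i_1,i_2,\ldots$ of the cycle in the direction $e_1$. Each contains a bisection segment at least a quarter as long. Let $B_i$ be the corresponding axial ball, $r_i$ its radius, and $x_i^0$ its center. The balls $B_i$ of the cycle are disjoint, and
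\begin{equation}\label{eq:linear-density}
 p_i\le\frac{4M_j}{R_j}\,r_i .
\end{equation}

\paragraph{Beads and cores.}
Let $w_j$ be the least dyadic number with $\kappa_dw_j^{d-1}\ge4M_j/R_j$. Then
\begin{equation}\label{eq:width}
 w_j\le R_j,\qquad M_jw_j^2\le C\varepsilon^{-2/(d-1)}j^aM_j^q .
\end{equation}
The \emph{bead} of a label $i$ is the axial ball of its cycle that contains $B_i$ and has radius $\max\{r_i,w_j\}$. Several labels may share a bead of radius $w_j$. A larger bead equals $B_i$ and belongs to a single label. Distinct beads of one cycle are disjoint.

By \eqref{eq:linear-density}, the labels of a bead of radius $r$ have total mass at most $4M_jr/R_j\le\kappa_dr^d$. The bead therefore contains a concentric open ball whose volume equals this mass. We call it the \emph{core} of the bead.

\begin{lemma}\label{lem:placement}
If $\varepsilon$ and then $\delta$ are chosen small enough, depending only on $d$, there are centers $z_j$ with the following properties. Each ball $B(z_j,R_j)$ lies in $Q$. For $l<j$, it misses the axis and the cores of cycle $l$, and it is contained in or disjoint from each axial ball of cycle $l$.
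\end{lemma}

\begin{proof}
Choose the centers successively in $[1/4,3/4]^d$, avoiding three sets built from the earlier cycles:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.3em]
\item the points within distance $2R_j$ of an axis;
\item the points within distance $R_j$ of the boundary of an axial ball of radius greater than $R_j$;
\item the concentric doubles of the cores.
\end{enumerate}
The earlier axes are covered by the closures of their axial balls of radius $R_j$. By \eqref{eq:count}, the first set has volume at most $n(R_j)\kappa_d(3R_j)^d\le C\varepsilon^d$. The second has volume at most
\[
 C\sum_{r>R_j}n(r)r^{d-1}R_j\le C\varepsilon^d,
\]
where $r$ runs over dyadic numbers. By \eqref{eq:heavy}, the third has volume at most $2^d\delta/b$. For small $\varepsilon$ and $\delta$ the total is less than $2^{-d}$, so a center is available.

Earlier axial balls and cores are centered on earlier axes. By (a), $B(z_j,R_j)$ misses these axes and all such balls of radius at most $R_j$. Conditions (b) and (c) give the required properties for larger radii.
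\end{proof}

From now on $\varepsilon$, $\delta$, and the centers are fixed. Any two axial balls, from the same cycle or not, are disjoint or nested. All cores are disjoint, and their union $O$ has volume $\sum_{j\text{ heavy}}M_j$.

\subsection{Nested reflections}

For a link $(i,l)$ of a heavy cycle, let $B_{il}$ be the smallest axial ball of that cycle containing $B_i$ and $B_l$. Its center separates $B_i$ from $B_l$ on the axis, so different links give different balls. Let $\Bc$ be the family of these balls.

For $\theta=(\theta_B)_{B\in\Bc}\in(\RP)^{\Bc}$, let $\mathsf s_B$ be the reflection in the hyperplane through the center of $B$ orthogonal to $\theta_B$. If $B^1\supset\cdots\supset B^n$ are the members of $\Bc$ containing $y\in Q$, put
\[
 \Psi_\theta(y):=\mathsf s_{B^1}\circ\cdots\circ\mathsf s_{B^n}(y).
\]
Equivalently, we reflect the contents of the balls one at a time, in order of increasing radius. Thus $\Psi_\theta$ is a measure-preserving bijection of $Q$, and it sends each axial ball to a ball of the same radius. It need not be continuous in $y$, but for each fixed $y$ it is continuous in $\theta$.

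For a dyadic number $s\le1$, partition $Q$ into \emph{tiles} as follows. Two points are in the same tile if they lie in the same dyadic cube of side $s$ and in the same members of $\Bc$ of radius greater than $s$. Call this partition $\Dc_s$. It refines $\Dc_{2s}$, and $\Dc_1=\{Q\}$.

\begin{lemma}\label{lem:tiles}
For every $\theta$ and every $D\in\Dc_s$, we have $\diam\Psi_\theta(D)\le(\sqrt d+4)s$. For a dyadic cube $Q'\subset Q$ of side $s$, let $k_s(Q')$ be the number of $D\in\Dc_s$ such that $\Psi_\theta(D)$ meets $Q'$. Then, uniformly in $\theta$,
\begin{equation}\label{eq:second-moment}
 \sum_{Q'}k_s(Q')^2\le Cs^{-d}.
\end{equation}
\end{lemma}

\begin{proof}
Define $\Psi^s$ like $\Psi_\theta$, using only the balls of radius greater than $s$. The omitted reflections keep a point inside one ball of radius at most $s$, so $|\Psi_\theta-\Psi^s|\le2s$ everywhere. Call \emph{regions} the classes of points that belong to the same members of $\Bc$ of radius greater than $s$. On each region, $\Psi^s$ is the restriction of an isometry. This proves the diameter bound.

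Let $B^*$ be the ball of radius $(\sqrt d+2)s$ about the center of $Q'$. If $\Psi_\theta(D)$ meets $Q'$, then $\Psi^s(D)$ meets $B^*$. One region contains at most $C$ tiles with this property.

The images under $\Psi^s$ of the balls of radius greater than $s$ are again balls, pairwise disjoint or nested. A region is determined by the smallest image ball containing its image, or by the absence of such a ball. An image ball that meets $B^*$ either contains $B^*$ or has a boundary that meets $B^*$. Of those that contain $B^*$, only the smallest can determine a region whose image meets $B^*$. Therefore
\[
 k_s(Q')\le C\Bigl(1+\sum_{r>s}k_{s,r}(Q')\Bigr),
\]
where $k_{s,r}(Q')$ counts the image balls of radius $r$ whose boundary meets $B^*$.

Balls of equal radius are disjoint, so $k_{s,r}(Q')\le C$. Each ball of radius $r$ is counted for at most $C(r/s)^{d-1}$ cubes $Q'$. By \eqref{eq:count},
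\[
 \sum_{Q'}k_{s,r}(Q')^2\le Cn(r)(r/s)^{d-1}\le Cs^{-d}\,\frac sr .
\]
The triangle inequality in $\ell^2$, summed over dyadic $r>s$, gives \eqref{eq:second-moment}.
\end{proof}

\subsection{The light cycles and the transport estimate}

We now choose one point for each light cycle. The choice must work for all $\theta$ at once.

\begin{lemma}\label{lem:transport}
There are distinct points $y_j$ in the interior of $Q$, indexed by the light cycles and different from the points $x_i^0$, such that the measures
\[
 \mu_\theta:=\sum_{i\text{ in a heavy cycle}}p_i\delta_{\Psi_\theta(x_i^0)}
 +\sum_{j\text{ light}}M_j\delta_{\Psi_\theta(y_j)}
\]
satisfy $W_2^2(\nu,\mu_\theta)\le C\Lambda$ for every $\theta$.
\end{lemma}

\begin{proof}
\textit{Step 1: splitting the complement of the cores.}
Order the tiles of $\Dc_h$ so that, for every $s\ge h$, those contained in one tile of $\Dc_s$ are consecutive. Represent them, in this order, by adjacent real intervals $I(D)$ of lengths $|D\setminus O|$. By taking unions, each coarser tile $D$ also receives an interval $I(D)$. The total length is the mass of the light cycles, so we can cut the whole interval into adjacent intervals $I_j$ of lengths $M_j$, with $j$ light. Set
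\[
 \nu_j:=\sum_{D\in\Dc_h,\ |I(D)|>0}\frac{|I_j\cap I(D)|}{|I(D)|}\,\nu|_{D\setminus O}.
\]
Then $\nu_j$ has mass $M_j$, and $\sum_j\nu_j=\nu|_{Q\setminus O}$.

Let $s_j\in[h,1]$ be the least dyadic number such that $\nu_j$ is concentrated on one tile $D_j\in\Dc_{s_j}$. This tile has positive volume, so we can choose the points $y_j\in D_j$ to be interior, distinct, and different from the $x_i^0$.

Suppose that $s_j=2s$ with $s\ge h$. Then $\nu_j$ charges at least two tiles of $\Dc_s$. Let $D_j'\subset D_j$ be the first of them. The right endpoint of $I(D_j')$ is interior to $I_j$. Hence
\begin{equation}\label{eq:injective}
 j\longmapsto D_j'\in\Dc_s\quad\text{is injective on }\{j:s_j=2s\}.
\end{equation}

\smallskip
\noindent\textit{Step 2: local transport.}
Fix $\theta$ and write $\Psi=\Psi_\theta$. Let $Q_j$ be the dyadic cube of side $h$ containing $\Psi(y_j)$, and consider the probability measure
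\[
 \widetilde\nu:=\nu|_{\Psi(O)}+\sum_{j:s_j=h}\Psi_\#\nu_j
 +\sum_{j:s_j>h}M_jh^{-d}\,\nu|_{Q_j}.
\]
Send the image of each core to the sites of its bead, in proportion to their masses. If the bead has radius $w_j$, its image has diameter $2w_j$. If it is larger, it has a single label $i$. In that case, by Lemma~\ref{lem:placement}, every member of $\Bc$ that meets the core contains the bead. The map $\Psi$ is then an isometry on the core, and the distance traveled is at most $(p_i/\kappa_d)^{1/d}$.

Send each remaining term of $\widetilde\nu$ to the corresponding point $\Psi(y_j)$. By Lemma~\ref{lem:tiles}, these distances are at most $Ch$. Using \eqref{eq:h} and \eqref{eq:width}, we obtain
\begin{equation}\label{eq:local-transport}
 W_2^2(\widetilde\nu,\mu_\theta)
 \le C\Bigl(\sum_{j\text{ heavy}}M_jw_j^2+\sum_ip_i^{1+2/d}+h^2\Bigr)\le C\Lambda .
\end{equation}

\smallskip
\noindent\textit{Step 3: the rounding errors.}
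We use the inequality of Peyre \cite{Peyre},
\begin{equation}\label{eq:Peyre}
 W_2(\nu,\widetilde\nu)\le2\sup\Bigl\{\int u\dd(\widetilde\nu-\nu):
 u\in C^1(\R^d),\ \|\nabla u\|_{L^2(\nu)}\le1\Bigr\}.
\end{equation}
Since $\Psi$ preserves $\nu$, the measure $\widetilde\nu-\nu$ has density $\sum_{j:s_j>h}f_j$, where $f_j$ is the density of $M_jh^{-d}\nu|_{Q_j}-\Psi_\#\nu_j$. As $M_j\le h^d$,
\[
 \int f_j=0,\qquad|f_j|\le1,\qquad\int|f_j|\le2h^d .
\]
In particular, $\|f_j\|_{L^{2d/(d+1)}}\le Ch^{(d+1)/2}$.

Fix a dyadic number $s\in[h,1/2]$. Assign each $j$ with $s_j=2s$ to a dyadic cube $Q'$ of side $s$ that meets $\Psi(D_j')$. By \eqref{eq:injective}, at most $k_s(Q')$ indices are assigned to $Q'$. The function $f_j$ vanishes outside $\Psi(D_j)\cup Q_j$, a set of diameter at most $Cs$ that meets $Q'$. All functions assigned to $Q'$ thus vanish outside one cube $Q''$ of side at most $Cs$, with $Q'\subset Q''\subset Q$. The cubes $Q''$ have bounded overlap.

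Let $\bar u$ be the mean of $u$ on $Q''$. The Sobolev--Poincar\'e inequality reads
\[
 \|u-\bar u\|_{L^{2d/(d-1)}(Q'')}\le Cs^{1/2}\|\nabla u\|_{L^2(Q'')}.
\]
H\"older's inequality, the Cauchy--Schwarz inequality, and \eqref{eq:second-moment} now give
\[
 \sum_{j:s_j=2s}\Bigl|\int uf_j\Bigr|
 \le Cs^{\frac12}h^{\frac{d+1}2}\sum_{Q'}k_s(Q')\|\nabla u\|_{L^2(Q'')}
 \le Ch\Bigl(\frac hs\Bigr)^{\frac{d-1}2}\|\nabla u\|_{L^2(Q)}.
\]
Because $d\ge2$, these bounds form a convergent geometric series over dyadic $s\ge h$. By \eqref{eq:Peyre}, $W_2(\nu,\widetilde\nu)\le Ch$. The lemma follows from \eqref{eq:h}, \eqref{eq:local-transport}, and the triangle inequality.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of \eqref{eq:upper}]
\textit{Step 1: the family of configurations.}
For a label $i$ in a heavy cycle, put $x_i:=\Psi_\theta(x_i^0)$. If the $j$th cycle $(i_1\cdots i_n)$ is light, put
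\[
 x_{i_1}:=\Psi_\theta(y_j),\qquad
 x_{i_{k+1}}:=x_{i_k}+\eta3^{-k}\xi_{j,k},\qquad
 \xi_{j,k}\in\Sph,\quad1\le k<n .
\]
The parameters $(\theta,\xi)$ range over a closed connected manifold $\mathcal Z$, with one factor $\RP$ or $\Sph$ for each link.

The points $\Psi_\theta(x_i^0)$ and $\Psi_\theta(y_j)$ are distinct, because $\Psi_\theta$ is injective. By compactness they are separated uniformly in $\theta$. The sites of one light cycle are distinct, because $3^{-k}>\sum_{l>k}3^{-l}$. For small $\eta>0$ we therefore have a continuous map $\mathcal Z\to\hX$. By Lemma~\ref{lem:transport}, its image $A$ satisfies $\max_AE\le C(\Lambda+\eta^2)$. It remains to show that $A$ detects $\sigma$, and then to let $\eta\to0$.

\smallskip
\noindent\textit{Step 2: the degree.}
Let $\Gamma:\mathcal Z\to(\Sph)^{N-m}$ record the directions $g_{il}$ of the links. The pullback of $\alpha_\sigma$ to $\mathcal Z$ is the pullback under $\Gamma$ of the top class. We must show that $\Gamma$ has degree one modulo two.

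For a link of a light cycle, the direction is its own parameter $\xi_{j,k}$. Consider a link $(i,l)$ of a heavy cycle, and put $B:=B_{il}$. Bisecting the diameter of $B$ gives two axial balls $B^-\supset B_i$ and $B^+\supset B_l$. Balls of later cycles miss the axis. Hence the members of $\Bc$ that contain $x_i^0$ either contain $B$ or lie in $B^-$, and similarly for $x_l^0$ and $B^+$. It follows that
\[
 x_l-x_i=L_B(\theta)\,\mathsf R(\theta_B)\,v_B(\theta),
 \qquad v_B(\theta)\in B^+-B^- .
\]
Here $\mathsf R(\theta_B)$ is the linear part of $\mathsf s_B$, and $L_B(\theta)$ is an orthogonal matrix that depends only on the parameters of balls strictly containing $B$. Since $v_B\cdot e_1>0$, we may deform $v_B$ linearly to $e_1$. Thus $\Gamma$ is homotopic to the smooth map $\Gamma'$ whose components are the $\xi_{j,k}$ and the vectors $L_B(\theta)\mathsf R(\theta_B)e_1$.

The map $\RP\to\Sph$, $\vartheta\mapsto\mathsf R(\vartheta)e_1$, is a diffeomorphism over $\Sph\setminus\{e_1\}$, with inverse $\zeta\mapsto[e_1-\zeta]$. Choose a point of $\mathcal Z$ at which no $\theta_B$ is orthogonal to $e_1$. Solving for the $\theta_B$ in order of decreasing radius shows that this point is the only preimage of its image under $\Gamma'$. The differential there is block triangular with invertible diagonal blocks. The degree is therefore one modulo two.
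\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Equal masses}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
The first sum in \eqref{eq:Lambda} equals $N^{-2/d}\le t_-$. Let $\sigma$ have $m$ cycles. Since $a/(q-1)=1/d$, H\"older's inequality gives
\[
 1=\Bigl(\sum_jM_j\Bigr)^q
 \le\Bigl(\sum_jj^aM_j^q\Bigr)\Bigl(\sum_{j\le m}j^{-1/d}\Bigr)^{q-1}
 \le Cm^{2/d}\Lambda(\sigma).
\]
The numbers $M_j-1/N$ are nonnegative and nonincreasing, with sum $1-m/N$. Hence $M_j\le1/N+(1-m/N)/j$. Since $\sum_jj^{a-q}$ converges, $\Lambda(\sigma)\le Ct_+$. Theorem~\ref{thm:main} gives the converse assertion of the corollary.

For $0\le n\le N-m$, divide $N-n$ labels into $m$ cycles as evenly as possible, and add the other $n$ labels to a longest cycle. The resulting permutation $\sigma_n$ has $n/N\le M_1\le n/N+2/m$, and $M_j\le2/m$ for $j\ge2$. Together with the lower bound just proved, this shows that $\Lambda(\sigma_n)$ is comparable to
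\[
 t_n:=m^{-2/d}+(n/N)^q .
\]
The numbers $t_n$ increase from $t_-$ to $t_+$, and $t_{n+1}\le2^qt_n$. Every $t\in[t_-,t_+]$ is thus comparable to some $t_n$. Apply Theorems~\ref{thm:attained}(i) and~\ref{thm:main} to $\sigma_n$.
\end{proof}

\appendix

\section{Nondegeneracy after perturbation of the density}\label{app:generic}

\begin{lemma}
Under Assumption~\ref{ass}, fix the masses. There are $\varphi_1,\ldots,\varphi_n\in C_c^\infty(\Omega^\circ)$ of integral zero such that, for almost every sufficiently small $s\in\R^n$, all Lloyd fixed points for the density $\rho_s:=\rho+\sum_ks_k\varphi_k$ are nondegenerate.
\end{lemma}

\begin{proof}
Let $U:=\{\Phi\in\R^N:\sum_i\Phi_i=0\}$. For $\Phi\in U$, let $V_i(X,\Phi)$ be the set of $y\in\Omega$ at which the index $i$ minimizes $\frac12|y-x_i|^2-\Phi_i$. On the open set where all these cells have positive volume, define
\[
 H(X,\Phi,s):=\Bigl(\int_{V_i(X,\Phi)}\rho_s\dd y-p_i,\
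 \int_{V_i(X,\Phi)}(x_i-y)\rho_s\dd y\Bigr)_{i\le N}\in U\times(\R^d)^N .
\]
This map is affine in $s$, and it is $C^1$ by \cite[Proposition~A.1]{GGZ}. For fixed small $s$, its zeros are the Lloyd fixed points for $\rho_s$, paired with their balancing weights.

As $s$ ranges over a small closed ball, these zeros form a compact set. Indeed, the sites are uniformly separated by Lemma~\ref{lem:Lloyd}, the weights are bounded because no cell is empty, and the cell volumes are bounded below.

At a zero with $s=0$, the functions $\mathbf 1_{V_i}$ and the coordinates of $(x_i-y)\mathbf 1_{V_i}$ are linearly independent. Finitely many test functions $\varphi_k$ of integral zero can therefore be chosen so that $D_sH$ is onto there. By compactness, one finite family works at all zeros with $s=0$, and then at all zeros with $|s|$ small. For such $s$, the set $H^{-1}(0)$ is a $C^1$ manifold of dimension $n$. Sard's theorem, applied to its projection on $s$, shows that $D_{X,\Phi}H$ is invertible at every zero for almost every small $s$.

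Fix such an $s$, and let $E$ and $\Phi^*$ be the energy and the balancing weights for $\rho_s$. By \cite[Theorem~1.1]{GGZ}, $\Phi^*$ is $C^1$ and $H(X,\Phi^*(X),s)=(0,\nabla E(X))$. If $D^2E(X)\Xi=0$ at a fixed point, then $(\Xi,D\Phi^*(X)\Xi)$ lies in the kernel of $D_{X,\Phi}H$. Hence $\Xi=0$.
\end{proof}

\end{document}
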